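\documentclass[onecolumn,11pt]{IEEEtran}
\usepackage{amsmath,amsthm,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{example}{Example}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\bbZ}{\mathbb{Z}}
\newcommand{\HH}{\mathbb{H}}
\newcommand{\RW}{R_{\mathrm{W}}}
\newcommand{\RMR}{R_{\mathrm{MR}}}
\newcommand{\Rb}{\overline{R}}
\newcommand{\rb}{\bar\rho}
\newcommand{\Rem}{\operatorname{Rem}}
\newcommand{\Add}{\operatorname{Add}}
\newcommand{\bCap}{\operatorname{Cap}}

\begin{document}

\title{Weighted Gilbert--Varshamov Bounds for $L_1$ Codes in the Inverted Simplex and the Hypercube}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The inverted simplex and the hypercube, the code spaces of the bit-shift and multilevel flash memory channels, are lattices of down-sets of partially ordered sets. We use this structure to evaluate a weighted Gilbert--Varshamov bound exactly, and we improve the rate bounds of Goyal, Dao, Kova\v{c}evi\'c and Kiah for both spaces. For the inverted simplex, at every relative weight $0<\rho<1$ and every relative distance $\delta>0$, the new bound is strictly larger than theirs and is within a factor $3/2+\sqrt2<3$ of the optimal rate. It is always positive, whereas the earlier bound vanishes for $\delta\ge2$. For the hypercube with $q\ge3$ levels, the improvement is strict for $0<\delta<(q-1)/2$, and no positive rate is possible for $\delta>(q-1)/2$. The new bounds equal the optimal rate of covering codes, for the hypercube when $\delta<(q-1)/2$ and for the inverted simplex when $\delta$ is at most an explicit threshold.
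\end{abstract}

\section{Introduction}

When an elementary error changes one integer coordinate by one unit, correcting $t$ errors amounts to keeping the $L_1$ distance $D(u,v)=\sum_i|u_i-v_i|$ between codewords above $2t$. We consider two code spaces of this kind.
\begin{itemize}
\item A bit-shift exchanges two neighboring bits of a binary word, and shifts may be applied one after another. Listing the positions of the ones in a word of length $n$ and weight $r$ gives the \emph{inverted simplex} \cite{Kov}
\[
\nabla_{n,r}=\{u\in\bbZ^r:1\le u_1<u_2<\dots<u_r\le n\}.
\]
\item A memory with $n$ cells and $q$ charge levels per cell stores a point of the \emph{hypercube}
\[
\bbZ_q^n=\{0,1,\dots,q-1\}^n .
\]
\end{itemize}

We study the largest rate $\alpha$ of codes with minimum distance $\lfloor\delta n\rfloor$ as $n\to\infty$, with $q$ fixed or with $r=\lfloor\rho n\rfloor$. The best lower bounds known to us are those of Goyal, Dao, Kova\v{c}evi\'c and Kiah \cite{GDKK}. They evaluate the Gilbert--Varshamov (GV) bound in the form of Gu and Fuja \cite{GF}, together with its refinement by Marcus and Roth \cite{MR}, called the GV-MR bound. For bit-shifts this improved on Kolesnik and Krachkovsky \cite{KK}. The later paper \cite{KKG} treats pairwise disjoint transpositions. Its lower bounds do not transfer to our model. Its upper bounds do, but they cannot fall below the zero-error capacity of the disjoint model, which is positive.

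Our main result is an explicit function $\RW$ such that, for all $0<\rho<1$ and $\delta>0$,
\begin{equation}\label{eq:main}
\RMR\;<\;\RW(\nabla_\rho,\delta)\;\le\;\alpha(\nabla_\rho,\delta)\;\le\;\big(\tfrac32+\sqrt2\big)\,\RW(\nabla_\rho,\delta),
\end{equation}
where $\RMR$ is the bound of \cite{GDKK} at the same $\rho$ and $\delta$ (Theorems \ref{thm:lower}--\ref{thm:factor}). The optimal rate is thus determined within a factor less than $3$, uniformly in both parameters. At $\delta=1$, for example, the best lower bound over all weights rises from about $0.016$ to more than $0.121$ bits.

For the hypercube with $q\ge3$ we improve the GV-MR bound at every $0<\delta<(q-1)/2$ (Theorems \ref{thm:cube} and \ref{thm:cubeMR}). In this range, and for small $\delta$ in the inverted simplex (Proposition \ref{prop:cover}), our bounds equal the optimal rate of covering codes. The paper \cite{GDKK} also treats the standard and positive simplices, for which we claim no improvement.

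The method is to give the words unequal weights and to choose the weights so that the resulting sum over pairs can be evaluated exactly. Several ingredients are known.
\begin{itemize}
\item The weighted GV bound is a form of the Motzkin--Straus theorem \cite{MS}, combined with an exponential estimate as in Gallager's expurgated bound \cite{Gal}.
\item The extremal value of the ratio in this bound is Leinster's \emph{magnitude} of a metric space \cite{Lei}, whose relation to packing and covering was studied by Meckes \cite{Mec}. The extremal weights for the hypercube follow from \cite{Lei}, and a related inversion formula for cube complexes is in \cite{OS}.
\item Our diagonalization follows Lindstr\"om's treatment of meet matrices \cite{Lin}, the positivity criterion is of Shearer's type \cite{She}, and the upper bound is a weighted sphere-packing argument as in \cite{FVY}.
\end{itemize}
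For the inverted simplex the extremal weights can be negative, and then they give no code. We overcome this with a two-parameter family of weights that remains exactly summable and has nonnegative members suited to every distance.

Section \ref{sec:prelim} fixes notation and states the weighted GV bound. Section \ref{sec:down} develops the tools for general posets. Sections \ref{sec:nabla} and \ref{sec:cube} apply them to the inverted simplex and the hypercube. Two longer proofs are in the appendices.

\section{Preliminaries}\label{sec:prelim}

We write $\log$ for the logarithm to base $2$ and $\HH$ for the binary entropy function, and we set $0^0=1$. Let $S$ be a finite set with an integer-valued metric $D$, and let $V(u,s)=\{v\in S:D(u,v)\le s\}$. Denote by $A(S,d)$ the largest size of a code in $S$ with minimum distance at least $d$, and by $K(S,d)$ the smallest number of balls $V(u,d)$ that cover $S$. For a family $\cS=(\cS_n)$ of such spaces, put
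\[
\alpha(\cS,\delta)=\limsup_{n\to\infty}\frac{\log A(\cS_n,\lfloor\delta n\rfloor)}n,\qquad
\kappa(\cS,\delta)=\limsup_{n\to\infty}\frac{\log K(\cS_n,\lfloor\delta n\rfloor)}n .
\]
Our two families are $\nabla_\rho=(\nabla_{n,\lfloor\rho n\rfloor})_n$ and $\bbZ_q=(\bbZ_q^n)_n$.

\subsection*{The Weighted Gilbert--Varshamov Bound}

Let $\bCap(\cS)$ be the exponential growth rate of $|\cS_n|$, and let $\widetilde T(\cS,\delta)$ be that of the number of pairs at distance at most $\delta n$. The GV bound is $\alpha\ge2\bCap-\widetilde T$. The GV-MR bound maximizes this expression over a chosen collection of subfamilies $\cS(\tau)$.

We replace subsets by weights. For $\omega:S\to\mathbb R$, $B\subseteq S$ and $0\le z\le1$, write
\[
\omega(B)=\sum_{u\in B}\omega(u),\qquad
\cE_z(\omega)=\sum_{u,v\in S}\omega(u)\omega(v)z^{D(u,v)} .
\]

\begin{lemma}\label{lem:gv}
If $\omega\ge0$ is not identically zero, $0<z<1$ and $d\ge1$, then
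\[
A(S,d)\ge z^d\,\omega(S)^2/\cE_z(\omega).
\]
\end{lemma}
\begin{proof}
Discard the words of weight zero. Give each remaining word $u$ an independent exponential random variable of rate $\omega(u)$, and keep $u$ if its variable is the smallest in $V(u,d-1)$. The kept words have pairwise distances at least $d$. By the Cauchy--Schwarz inequality, their expected number is
\[
\sum_u\frac{\omega(u)}{\omega(V(u,d-1))}\ge\frac{\omega(S)^2}{\sum_u\omega(u)\,\omega(V(u,d-1))}.
\]
The last denominator is at most $z^{-d}\cE_z(\omega)$.
\end{proof}

\section{Spaces of Down-Sets}\label{sec:down}

A \emph{down-set} of a finite poset is a subset that contains every element lying below one of its members. In this section $S$ is the set of all down-sets of a finite poset, with the metric $D(u,v)=|u\triangle v|$. We call $S$ a \emph{down-set space}.

For $u\in S$, let $\Rem(u)$ be the set of maximal elements of $u$, and let $\Add(u)$ be the set of minimal elements of its complement. These are the elements that can be removed from $u$ and added to $u$, respectively. Put $a(u)=|\Rem(u)|$. Since $u\mapsto\Rem(u)$ is a bijection onto the antichains,
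\[
P_S(\beta)=\sum_{u\in S}\beta^{a(u)}
\]
is the generating function of antichains by size. For $0\le z<1$ and $\omega:S\to\mathbb R$, define
\[
\theta(z)=\frac{1-z}{1+z},\qquad
\widehat\omega(y)=\sum_{u\supseteq y}\omega(u)z^{|u\setminus y|}\quad(y\in S).
\]
In this section, sums over $u,v,y$ range over down-sets. The map $\omega\mapsto\widehat\omega$ is unitriangular and hence injective.

\begin{lemma}\label{lem:diag}
For $0\le z<1$ and $u,v\in S$,
\begin{align}
1&=\sum_{y\subseteq u}(1-z)^{a(y)}z^{|u\setminus y|},\label{eq:one}\\
z^{D(u,v)}&=\sum_{y\subseteq u\cap v}(1-z^2)^{a(y)}z^{|u\setminus y|}z^{|v\setminus y|}.\label{eq:kernel}
\end{align}
Consequently, every $\omega:S\to\mathbb R$ satisfies
\begin{equation}\label{eq:diag}
\omega(S)=\sum_y(1-z)^{a(y)}\,\widehat\omega(y),\qquad
\cE_z(\omega)=\sum_y(1-z^2)^{a(y)}\,\widehat\omega(y)^2 .
\end{equation}
\end{lemma}
\begin{proof}
Mark each element of $u$ independently with probability $1-z$. The smallest down-set containing all marked elements is $y$ if and only if all of $\Rem(y)$ is marked and none of $u\setminus y$ is. Summing these probabilities gives \eqref{eq:one}.

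For \eqref{eq:kernel}, apply \eqref{eq:one} to $u\cap v$ with $z^2$ in place of $z$, multiply by $z^{D(u,v)}$, and use
\[
D(u,v)+2|(u\cap v)\setminus y|=|u\setminus y|+|v\setminus y|.
\]
Finally, multiply \eqref{eq:one} by $\omega(u)$ and \eqref{eq:kernel} by $\omega(u)\omega(v)$, and sum.
\end{proof}

\begin{corollary}\label{cor:cs}
For $0\le z<1$ and every $\omega$, we have $\omega(S)^2\le P_S(\theta(z))\,\cE_z(\omega)$. Equality holds if and only if $\widehat\omega(y)$ is proportional to $(1+z)^{-a(y)}$.
\end{corollary}
\begin{proof}
Apply the Cauchy--Schwarz inequality to \eqref{eq:diag}, using $(1-z)^2=\theta(z)(1-z^2)$.
\end{proof}

This suggests prescribing $\widehat\omega(y)=\gamma^{a(y)}$. The best value would be $\gamma=1/(1+z)$, but we leave $\gamma$ free in order to control the sign of $\omega$. The \emph{corner graph} of $u$ is the bipartite graph that joins $c\in\Rem(u)$ to $c'\in\Add(u)$ whenever $c$ lies below $c'$. Define
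\begin{equation}\label{eq:omega}
\omega_{z,\gamma}(u)=\sum_I(-z\gamma)^{|I\cap\Add(u)|}\,(\gamma-1)^{|I\cap\Rem(u)|},
\end{equation}
where $I$ ranges over the independent sets of the corner graph of $u$. This sum factors over the connected components of the graph.

\begin{theorem}\label{thm:general}
Let $0<z<1$ and $0<\gamma\le1$. Then $\widehat\omega_{z,\gamma}(y)=\gamma^{a(y)}$ for all $y$. If $\omega_{z,\gamma}\ge0$ on $S$, then for all $d\ge1$,
\begin{equation}\label{eq:finite}
A(S,d)\ge z^d\,\frac{P_S(\gamma(1-z))^2}{P_S(\gamma^2(1-z^2))}.
\end{equation}
If in addition $\gamma=1/(1+z)$, the right-hand side equals $z^dP_S(\theta(z))$ and is also a lower bound on $K(S,d)$.
\end{theorem}
\begin{proof}
Write $\omega=\omega_{z,\gamma}$. For $M\subseteq\Add(u)$, the set $u\cup M$ is a down-set. Its maximal elements are those of $M$ and those of $\Rem(u)$ that have no neighbor in $M$. Summing \eqref{eq:omega} first over $I\cap\Rem(u)$ therefore gives
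\[
\omega(u)=\sum_{M\subseteq\Add(u)}(-z)^{|M|}\gamma^{a(u\cup M)}.
\]
The substitution $v=u\cup M$ is a bijection from the pairs $(u,M)$ with $M\subseteq\Add(u)$ to the pairs $(v,M)$ with $M\subseteq\Rem(v)$. Hence
\[
\widehat\omega(y)=\sum_{v\supseteq y}\gamma^{a(v)}z^{|v\setminus y|}\sum_{M\subseteq\Rem(v)\setminus y}(-1)^{|M|}.
\]
The inner sum vanishes unless $\Rem(v)\subseteq y$, that is, unless $v=y$. So $\widehat\omega(y)=\gamma^{a(y)}$, and \eqref{eq:finite} follows from \eqref{eq:diag} and Lemma \ref{lem:gv}.

If $\gamma=1/(1+z)$, then \eqref{eq:kernel} and \eqref{eq:one} give
\[
\sum_v\omega(v)z^{D(u,v)}=\sum_{y\subseteq u}(1-z)^{a(y)}z^{|u\setminus y|}=1\qquad\text{for every }u .
\]
As $\omega\ge0$, every ball of radius $d$ has weight at most $z^{-d}$. Since $\omega(S)=P_S(\theta(z))$, the bound on $K(S,d)$ follows.
\end{proof}

\begin{example}\label{ex:chain}
The down-sets of a chain with $q-1$ elements form the space $\{0,\dots,q-1\}$. The corner graph is a single vertex at the two ends and a single edge elsewhere. Hence
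\[
\omega_{z,\gamma}=\big(1-z\gamma,\ \gamma(1-z),\ \dots,\ \gamma(1-z),\ \gamma\big).
\]
These weights are always positive. For $\gamma=1/(1+z)$ they are proportional to $(1,1-z,\dots,1-z,1)$.
\end{example}

Corollary \ref{cor:cs} also yields upper bounds, for spaces that can be cut into short blocks. Call a family $\cS$ of down-set spaces \emph{divisible} if it has the following two properties.
\begin{enumerate}
\item The limit $G(\beta)=\lim_n\frac1n\log P_{\cS_n}(\beta)$ exists and is finite and continuous on $[0,1]$.
\item For all $m$ and $n$, with $N=\lceil n/m\rceil$, the space $\cS_n$ has a partition into at most $(m+1)^N$ classes of the following form. Each class is isometric to a product $X_1\times\dots\times X_N$ of down-set spaces, with distances added. The diameters of the $X_j$ are bounded by a number $c_m$ independent of $n$, and $\prod_jP_{X_j}(\beta)\le\beta^{-N}P_{\cS_n}(\beta)$ for $0<\beta\le1$.
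\end{enumerate}
For such a family, set
\[
\Rb(\cS,\delta)=\sup_{0<z<1}\big[G(\theta(z))+\delta\log z\big].
\]

\begin{theorem}\label{thm:upper}
If $\cS$ is divisible and $\delta>0$, then $\kappa(\cS,\delta)\le\Rb(\cS,\delta)$ and $\alpha(\cS,\delta)\le\Rb(\cS,\delta/2)$.
\end{theorem}
\begin{proof}
See Appendix \ref{app:upper}.
\end{proof}

\section{Bounds for the Inverted Simplex}\label{sec:nabla}

Throughout this section $0<\rho<1$ and $\rb=1-\rho$. Order the grid $\{1,\dots,r\}\times\{1,\dots,n-r\}$ by placing $(i,j)$ below $(i',j')$ when $i\ge i'$ and $j\le j'$. For $u\in\nabla_{n,r}$, the numbers $u_i-i$ form an arbitrary nondecreasing sequence in $\{0,\dots,n-r\}$. Thus
\[
u\mapsto\{(i,j):j\le u_i-i\}
\]
is an isometry from $\nabla_{n,r}$ onto the down-set space of the grid.

Consider the binary word with ones at $u_1,\dots,u_r$. We have $(i,j)\in\Rem(u)$ exactly when positions $i+j-1,\,i+j$ read $01$ and this $1$ is the $i$th one. The same statement with $10$ describes $\Add(u)$. In particular, $a(u)$ is the number of occurrences of $01$.

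An antichain of the grid is determined by its sets of rows and columns, which can be any two sets of equal size. So
\[
P_{n,r}(\beta):=P_{\nabla_{n,r}}(\beta)=\sum_k\binom rk\binom{n-r}k\beta^k .
\]

\subsection{Evaluation of the Weighted GV Bound}

By Stirling's formula, $\frac1n\log P_{n,\lfloor\rho n\rfloor}(\beta)$ converges for $0<\beta\le1$ to
\begin{equation}\label{eq:G}
G_\rho(\beta)=\max_{0\le\sigma\le\min(\rho,\rb)}\Big[\rho\HH\Big(\frac\sigma\rho\Big)+\rb\,\HH\Big(\frac\sigma\rb\Big)+\sigma\log\beta\Big],
\end{equation}
and for $\beta=0$ to $G_\rho(0)=0$. For $\beta>0$, the maximizer $\sigma(\beta)$ is the unique root in $(0,\min(\rho,\rb))$ of
\begin{equation}\label{eq:sigma}
\sigma^2=\beta(\rho-\sigma)(\rb-\sigma).
\end{equation}

\begin{proposition}\label{prop:G}
The function $G_\rho$ is continuous and increasing on $[0,1]$, and it has the following properties.
\begin{enumerate}
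\item[(a)] If $\beta,\beta'\in[0,1]$, $k\ge1$ and $\beta'\le k^2\beta$, then $G_\rho(\beta')\le k\,G_\rho(\beta)$.
\item[(b)] $G_\rho(\beta)\le2\sqrt{\rho\rb\beta}\,\log e$, and the ratio of the two sides tends to $1$ as $\beta\to0$.
\item[(c)] $G_{1/2}(\beta)=\log(1+\sqrt\beta)$.
\end{enumerate}
\end{proposition}
\begin{proof}
By \eqref{eq:sigma}, $\sigma(\beta)$ is increasing and tends to $0$ as $\beta\to0$. This gives continuity at $0$. Differentiating \eqref{eq:G} at its maximizer $\sigma=\sigma(b^2)$, we get
\[
\frac{d}{db}G_\rho(b^2)=\frac{2\sigma}b\log e=2\sqrt{(\rho-\sigma)(\rb-\sigma)}\,\log e .
\]
So $b\mapsto G_\rho(b^2)$ is increasing and concave, vanishes at $0$, and has initial slope $2\sqrt{\rho\rb}\log e$. This proves (a) and (b). For $\rho=1/2$ we have $\sigma=b/(2+2b)$, so the derivative is $(\log e)/(1+b)$, which proves (c).
\end{proof}

\begin{lemma}\label{lem:pos}
If $0<z<1$ and $4z/(1+z)^2\le\gamma\le1$, then $\omega_{z,\gamma}\ge0$ on $\nabla_{n,r}$.
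\end{lemma}
\begin{proof}
If $c\in\Rem(u)$ lies below $c'\in\Add(u)$, then no element lies strictly between them, since such an element could belong neither to $u$ nor to its complement. Adjacent vertices of the corner graph therefore have consecutive values of $i+j$. By the description in terms of $01$ and $10$, distinct vertices have distinct values of $i+j$. Hence every component is a path whose vertices alternate between $\Rem(u)$ and $\Add(u)$.

Fix one such path. Put $p_k=z\gamma$ if its $k$th vertex is in $\Add(u)$, and $p_k=1-\gamma$ otherwise. The hypothesis gives $2\sqrt{z\gamma}\le\gamma(1+z)$, which is equivalent to $1-\gamma\le(1-\sqrt{z\gamma})^2$. Thus
\[
\sqrt{p_{k-1}}+\sqrt{p_k}\le1 .
\]
Let $I_k$ be the sum \eqref{eq:omega} for the first $k$ vertices of the path. Then $I_0=1$, $I_1=1-p_1$ and $I_k=I_{k-1}-p_kI_{k-2}$. We claim that
\[
I_k\ge(1-\sqrt{p_k})I_{k-1}\ge0 .
\]
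This is clear for $k=1$. If it holds up to $k-1$, then $I_{k-1}\ge\sqrt{p_k}\,I_{k-2}$, so $I_k\ge I_{k-1}-\sqrt{p_k}\,I_{k-1}$. Every component therefore contributes a nonnegative factor.
\end{proof}

Define
\begin{equation}\label{eq:RW}
\RW(\nabla_\rho,\delta)=\sup_{\substack{0<z<1\\ 4z/(1+z)^2\le\gamma\le1}}
\Big[2G_\rho\big(\gamma(1-z)\big)-G_\rho\big(\gamma^2(1-z^2)\big)+\delta\log z\Big].
\end{equation}

\begin{theorem}[Weighted GV Bound for the Inverted Simplex]\label{thm:lower}
For all $0<\rho<1$ and $\delta>0$, we have $\alpha(\nabla_\rho,\delta)\ge\RW(\nabla_\rho,\delta)>0$.
\end{theorem}
\begin{proof}
The first inequality follows from Theorem \ref{thm:general} and Lemma \ref{lem:pos}. Taking $\gamma=1$ and using Proposition \ref{prop:G}(a) with $k=\sqrt{1+z}$, we obtain
\begin{equation}\label{eq:simple}
\RW(\nabla_\rho,\delta)\ge\big(2-\sqrt{1+z}\big)G_\rho(1-z)+\delta\log z\qquad(0<z<1).
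\end{equation}
As $z\to1$, the first term is positive and of order $\sqrt{1-z}$ by Proposition \ref{prop:G}(b), while the second is $O(1-z)$.
\end{proof}

\subsection{Comparison with the GV-MR Bound}

The bound given for the inverted simplex in \cite[Section IV-C]{GDKK} is the GV-MR bound $\RMR(\Delta^+_\rho,\delta)$ of the positive simplex
\[
\Delta^+_{n,r}=\Big\{u\in\bbZ^r:u_i\ge1,\ \sum_iu_i=n\Big\},
\]
which is then maximized over $\rho$. It is zero for $\delta\ge2\rb$, and its formula is recalled in Appendix \ref{app:MR}.

The transfer is justified in \cite{GDKK} by identifying the total ball sizes of the two spaces. This identification is not correct. For instance, $\Delta^+_{n,r}$ has diameter at most $2(n-r)$, whereas $\nabla_{n,r}$ contains exponentially large codes at every linear distance by Theorem \ref{thm:lower}. The next theorem shows that the inequality stated in \cite{GDKK} is nevertheless true, and that it is never tight for $\delta>0$.

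\begin{theorem}\label{thm:MR}
For all $0<\rho<1$ and $\delta>0$, we have $\RW(\nabla_\rho,\delta)>\RMR(\Delta^+_\rho,\delta)$.
\end{theorem}
\begin{proof}
See Appendix \ref{app:MR}.
\end{proof}

Applying this at the maximizing $\rho$ gives a strict improvement of the bound without a weight constraint \cite[Theorem 30]{GDKK} as well.

\subsection{Tightness of the Bound}

We first check that $\nabla_\rho$ is divisible. Property 1 follows from \eqref{eq:G} and Proposition \ref{prop:G}. For property 2, cut the binary words into $N$ blocks of lengths $m_j\le m$, and classify them by their block weights $r_j$. There are at most $(m+1)^N$ classes. Within a class the $i$th one always lies in the same block, so the class is isometric to $\prod_j\nabla_{m_j,r_j}$, and we may take $c_m=m^2$. At most $N$ occurrences of $01$ straddle a cut. Hence $\prod_jP_{m_j,r_j}(\beta)\le\beta^{-N}P_{n,r}(\beta)$ for $0<\beta\le1$.

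\begin{theorem}\label{thm:factor}
For all $0<\rho<1$ and $\delta>0$,
\[
\alpha(\nabla_\rho,\delta)\le\Rb(\nabla_\rho,\delta/2)\le\big(\tfrac32+\sqrt2\big)\RW(\nabla_\rho,\delta).
\]
\end{theorem}
\begin{proof}
The first inequality is Theorem \ref{thm:upper}. Let $C=\frac32+\sqrt2=(2-\sqrt2)^{-2}$. Given $0<x<1$, put $z=x^{1/(2C)}$ and $k=\sqrt{1+z}\in(1,\sqrt2)$. Since $\tanh$ is concave on $[0,\infty)$,
\[
\theta(x)=\tanh\Big(C\ln\frac1z\Big)\le2C\tanh\Big(\frac12\ln\frac1z\Big)=\frac{2C}{k^2}(1-z).
\]
Also $2C/k^2\ge1$ and $k(2-k)\ge\sqrt2(2-\sqrt2)=\sqrt{2/C}$. Proposition \ref{prop:G}(a) now gives
\[
G_\rho(\theta(x))\le\frac{\sqrt{2C}}k\,G_\rho(1-z)\le C(2-k)\,G_\rho(1-z).
\]
Add $\frac\delta2\log x=C\delta\log z$ to both sides. By \eqref{eq:simple}, the right-hand side is then at most $C\,\RW(\nabla_\rho,\delta)$. Take the supremum over $x$.
\end{proof}

This completes the proof of \eqref{eq:main}. Gilbert's argument uses only the fact that a maximal code covers the space. For small $\delta$, that fact alone cannot certify a rate above $\RW$.

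\begin{proposition}\label{prop:cover}
If $0<\delta\le\frac38\big(\sqrt{1+4\rho\rb}-1\big)$, then
$\RW(\nabla_\rho,\delta)=\Rb(\nabla_\rho,\delta)=\kappa(\nabla_\rho,\delta)$.
\end{proposition}
\begin{proof}
With $\theta=\theta(z)$, the derivative of $G_\rho(\theta)+\delta\log z$ with respect to $\log z$ is
\[
\delta-\frac{\sigma(\theta)}{\theta}\cdot\frac{1-\theta^2}2 .
\]
By \eqref{eq:sigma}, $\sigma(\theta)/\theta=\sqrt{(\rho-\sigma)(\rb-\sigma)/\theta}$ decreases in $\theta$. The derivative therefore decreases in $z$. At $z=1/3$ it equals
\[
\delta-\tfrac34\sigma(\tfrac12)=\delta-\tfrac38\big(\sqrt{1+4\rho\rb}-1\big)\le0 .
\]
So the supremum defining $\Rb$ is attained at some $z\le1/3$. For this $z$, the value $\gamma=1/(1+z)$ satisfies the hypothesis of Lemma \ref{lem:pos}. Hence $\RW\ge\Rb$, and $\kappa\ge\Rb$ by Theorem \ref{thm:general}. The reverse inequalities follow from Corollary \ref{cor:cs} and Theorem \ref{thm:upper}.
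\end{proof}

For large $\delta$, the rate is governed by one absolute constant. Let $\cM$ be the set of nondecreasing functions $[0,1]\to[0,1]$. Let $A(\cM,\varepsilon)$ be the largest size of a subset with pairwise $L_1$ distances at least $\varepsilon$, and put
\[
c^*=\limsup_{\varepsilon\to0}\,\varepsilon\log A(\cM,\varepsilon).
\]
It is classical that $\log A(\cM,\varepsilon)$ has order $1/\varepsilon$ (see \cite{GW}). That fact and the rescaling below already give the order $1/\delta$, and our theorems supply the numerical constants.

\begin{proposition}
We have $(6-4\sqrt2)\log e\le c^*\le\log e$, and for all $0<\rho<1$ and $\delta>0$,
\begin{equation}\label{eq:scale}
\frac{c^*\rho\rb}{\delta+2}\le\alpha(\nabla_\rho,\delta)\le\frac{c^*\rho\rb}\delta .
\end{equation}
\end{proposition}
\begin{proof}
For $u\in\nabla_{n,r}$, let $f_u\in\cM$ take the value $(u_i-i)/(n-r)$ on $(\frac{i-1}r,\frac ir]$. With $Q=r(n-r)$, we have $\|f_u-f_v\|_1=D(u,v)/Q$. Every $f\in\cM$ is within $\frac1r+\frac1{n-r}=n/Q$ of some $f_u$: take $u_i=i+\lfloor(n-r)f(\frac{i-1}r)\rfloor$. Therefore
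\[
A\big(\cM,(d+2n)/Q\big)\le A(\nabla_{n,r},d)\le A(\cM,d/Q).
\]
Put $d=\lfloor\delta n\rfloor$ and $r=\lfloor\rho n\rfloor$. The two scales are asymptotic to $(\delta+2)/(\rho\rb n)$ and $\delta/(\rho\rb n)$. In each sequence the ratio of consecutive terms tends to $1$, and $A(\cM,\cdot)$ is monotone. So the upper limit defining $c^*$ can be computed along either sequence, and \eqref{eq:scale} follows.

Now write $z=e^{-s}$. Since $\theta(z)\le s/2$, Theorem \ref{thm:factor} and Proposition \ref{prop:G}(b) give
\[
\alpha(\nabla_\rho,\delta)\le\sup_{s>0}\big[\sqrt{2\rho\rb s}-\delta s/2\big]\log e=\frac{\rho\rb}\delta\log e .
\]
On the other hand, \eqref{eq:simple} with $s=(6-4\sqrt2)\rho\rb/\delta^2$ gives
\[
\alpha(\nabla_\rho,\delta)\ge\big(6-4\sqrt2-o(1)\big)\frac{\rho\rb}\delta\log e\qquad(\delta\to\infty).
\]
Letting $\delta\to\infty$ in \eqref{eq:scale} yields the bounds on $c^*$.
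\end{proof}

\subsection{Numerical Results}

For $\rho=1/2$, the expression maximized in \eqref{eq:RW} is
\[
\log\frac{\big(1+\sqrt{\gamma(1-z)}\big)^2}{1+\gamma\sqrt{1-z^2}}+\delta\log z .
\]
Table \ref{tab:rates} evaluates it at the listed $z$, with $\gamma=\max\{1/(1+z),\,4z/(1+z)^2\}$. For this weight, Proposition \ref{prop:cover} applies when $\delta\le\frac38(\sqrt2-1)\approx0.155$.

\begin{table}[ht]
\centering
\renewcommand{\arraystretch}{1.3}
\caption{Bounds on the rate in the inverted simplex, in bits}
\label{tab:rates}
\begin{tabular}{|l|c|c|c|c|}
\hline
$\delta$ & $0.1$ & $0.5$ & $1$ & $2$\\
\hline\hline
GV-MR bound of \cite{GDKK}, best $\rho$ & $0.580$ & $0.110$ & $0.016$ & $0$\\
\hline
Lower bound of Theorem \ref{thm:lower}, $\rho=1/2$ & $0.629$ & $0.231$ & $0.121$ & $0.061$\\
\quad value of $z$ used & $0.21$ & $0.75$ & $0.92$ & $0.98$\\
\hline
Upper bound $\Rb(\nabla_{1/2},\delta/2)$ & $0.764$ & $0.408$ & $0.256$ & $0.148$\\
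\hline
\end{tabular}
\end{table}

\section{Bounds for the Hypercube}\label{sec:cube}

The hypercube $\bbZ_q^n$ is the down-set space of $n$ disjoint chains with $q-1$ elements each, so
\[
P_{\bbZ_q^n}(\beta)=(1+(q-1)\beta)^n .
\]
The family is divisible, with a single class. Since a code in $\bbZ_q^n$ is a binary code of length $(q-1)n$ under this identification, Plotkin's bound gives $\alpha(\bbZ_q,\delta)=0$ for $\delta>(q-1)/2$.

\subsection{Evaluation of the Weighted GV Bound}

\begin{theorem}[Weighted GV Bound for the Hypercube]\label{thm:cube}
Let $q\ge2$ and $0<\delta<(q-1)/2$, and let $z$ be the unique solution in $(0,1)$ of
\begin{equation}\label{eq:zcube}
\delta=\frac z{1+z}+\frac{(q-2)z}{q-(q-2)z}.
\end{equation}
Then
\[
\alpha(\bbZ_q,\delta)\ge\RW(\bbZ_q,\delta):=\log\frac{q-(q-2)z}{1+z}+\delta\log z>0 .
\]
Moreover, $\RW(\bbZ_q,\delta)=\Rb(\bbZ_q,\delta)=\kappa(\bbZ_q,\delta)$.
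\end{theorem}
\begin{proof}
Here $G(\theta(z))=\log\frac{q-(q-2)z}{1+z}$. The derivative of $G(\theta(z))+\delta\log z$ with respect to $\log z$ is $\delta$ minus the right-hand side of \eqref{eq:zcube}. That right-hand side increases strictly from $0$ to $(q-1)/2$ on $[0,1]$. So \eqref{eq:zcube} determines the unique maximizer, and the maximum exceeds the value $0$ taken at $z=1$. Thus $\RW=\Rb>0$.

The weight $\omega_{z,\gamma}$ is a product of $n$ weights from Example \ref{ex:chain}, so it is positive. Theorem \ref{thm:general} with $\gamma=1/(1+z)$ gives $\alpha\ge\RW$ and $\kappa\ge\RW$. Theorem \ref{thm:upper} gives $\kappa\le\RW$.
\end{proof}

\subsection{Comparison with the GV-MR Bound}

The bound $\RMR(\bbZ_q,\delta)$ of \cite[Theorem 42]{GDKK} is the value of $2\bCap(\bbZ_q(\tau))-\widetilde T(\bbZ_q(\tau),\delta)$ at an optimal $\tau$, where $\bbZ_q(\tau)$ consists of the words with $\lfloor\tau n\rfloor$ zeros.

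\begin{theorem}\label{thm:cubeMR}
For $q\ge3$ and $0<\delta<(q-1)/2$, we have $\RW(\bbZ_q,\delta)>\RMR(\bbZ_q,\delta)$.
\end{theorem}
\begin{proof}
We may assume $\RMR>0$, so that $\tau<1$. Let $\nu=(w,1,\dots,1)$ be a weight on $\{0,\dots,q-1\}$. The evaluation in \cite[Section V-B]{GDKK} states that
\[
\widetilde T(\bbZ_q(\tau),\delta)=\log\cE_z(\nu)-\delta\log z-2\tau\log w
\]
for some $w>0$ and $0<z<1$. If $\tau=0$, the space is a hypercube with $q-1$ levels, and the same formula holds with $w=0$ and $\tau\log w=0$. By the binomial theorem,
\[
\bCap(\bbZ_q(\tau))\le\log(w+q-1)-\tau\log w .
\]
Hence
\[
\RMR(\bbZ_q,\delta)\le\log\frac{(w+q-1)^2}{\cE_z(\nu)}+\delta\log z .
\]
By Corollary \ref{cor:cs} and Example \ref{ex:chain}, the fraction is at most $1+(q-1)\theta(z)$, with equality only if $\nu$ is proportional to $(1,1-z,\dots,1-z,1)$. For $q\ge3$ this is impossible, because the last two entries of $\nu$ are equal. So $\RMR<\Rb=\RW$.
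\end{proof}

\subsection{Numerical Results}

For $q=4$, the GV and GV-MR bounds of \cite{GDKK} vanish at $\delta=5/4$ and $\delta=9/7$, respectively, while $\RW$ is positive for all $\delta<3/2$. At $\delta=1$ the earlier bounds are about $0.050$ and $0.059$. Equation \eqref{eq:zcube} gives $z=\sqrt3-1$ there, so $\RW(\bbZ_4,1)=\log(8-4\sqrt3)\approx0.100$.

\section{Conclusion}

In the inverted simplex and the hypercube, the generating function of antichains controls both a weighted GV bound and a weighted sphere-packing bound. This improves the GV-MR bounds of \cite{GDKK} for these two spaces (with $q\ge3$ for the hypercube). It also determines the rate of codes for the bit-shift channel within a factor less than $3$ at every relative weight $0<\rho<1$ and every $\delta>0$. We do not know the value of $c^*$, or the covering rate of the inverted simplex beyond the range of Proposition \ref{prop:cover}.

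\begin{thebibliography}{15}
\bibitem{FVY} A.~Fazeli, A.~Vardy, and E.~Yaakobi, ``Generalized sphere packing bound,'' \emph{IEEE Trans. Inf. Theory}, vol.~61, no.~5, 2015.
\bibitem{Gal} R.~G.~Gallager, ``A simple derivation of the coding theorem and some applications,'' \emph{IEEE Trans. Inf. Theory}, vol.~11, no.~1, pp.~3--18, 1965.
\bibitem{GW} F.~Gao and J.~A.~Wellner, ``Entropy estimate for high-dimensional monotonic functions,'' \emph{J. Multivariate Anal.}, vol.~98, pp.~1751--1764, 2007.
\bibitem{GDKK} K.~Goyal, D.~T.~Dao, M.~Kova\v{c}evi\'c, and H.~M.~Kiah, ``Gilbert--Varshamov bound for codes in $L_1$ metric using multivariate analytic combinatorics,'' arXiv:2402.14712, 2024. Statement numbers refer to this version.
\bibitem{GF} J.~Gu and T.~Fuja, ``A generalized Gilbert--Varshamov bound derived via analysis of a code-search algorithm,'' \emph{IEEE Trans. Inf. Theory}, vol.~39, no.~3, pp.~1089--1093, 1993.
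\bibitem{KK} V.~D.~Kolesnik and V.~Y.~Krachkovsky, ``Lower bounds on achievable rates for limited bitshift correcting codes,'' \emph{IEEE Trans. Inf. Theory}, vol.~40, no.~5, pp.~1443--1458, 1994.
\bibitem{Kov} M.~Kova\v{c}evi\'c, ``Runlength-limited sequences and shift-correcting codes: Asymptotic analysis,'' \emph{IEEE Trans. Inf. Theory}, vol.~65, no.~8, pp.~4804--4814, 2019.
\bibitem{KKG} M.~Kova\v{c}evi\'c, H.~M.~Kiah, and K.~Goyal, ``Bounds on codes correcting adjacent transpositions,'' arXiv:2509.06692, 2025.
\bibitem{Lei} T.~Leinster, ``The magnitude of metric spaces,'' \emph{Doc. Math.}, vol.~18, pp.~857--905, 2013.
\bibitem{Lin} B.~Lindstr\"om, ``Determinants on semilattices,'' \emph{Proc. Amer. Math. Soc.}, vol.~20, pp.~207--208, 1969.
\bibitem{MR} B.~H.~Marcus and R.~M.~Roth, ``Improved Gilbert--Varshamov bound for constrained systems,'' \emph{IEEE Trans. Inf. Theory}, vol.~38, no.~4, pp.~1213--1221, 1992.
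\bibitem{Mec} M.~W.~Meckes, ``Magnitude, diversity, capacities, and dimensions of metric spaces,'' \emph{Potential Anal.}, vol.~42, pp.~549--572, 2015.
\bibitem{MS} T.~S.~Motzkin and E.~G.~Straus, ``Maxima for graphs and a new proof of a theorem of Tur\'an,'' \emph{Canad. J. Math.}, vol.~17, pp.~533--540, 1965.
\bibitem{OS} B.~Okun and R.~Scott, ``Growth series of CAT(0) cubical complexes,'' \emph{Topology Proc.}, vol.~54, 2019.
\bibitem{She} J.~B.~Shearer, ``On a problem of Spencer,'' \emph{Combinatorica}, vol.~5, pp.~241--245, 1985.
\end{thebibliography}

\appendices

\section{Proof of Theorem \ref{thm:upper}}\label{app:upper}

Write $\Gamma(z)=G(\theta(z))$, which is continuous on $[0,1]$ with $\Gamma(1)=0$, and abbreviate $\Rb(\delta)=\Rb(\cS,\delta)$. The function $\Rb$ is nonnegative, finite and convex, hence continuous for $\delta>0$.

Fix $0<\delta_1<\delta_2$ and $\varepsilon>0$. For all large $n$, we construct a probability distribution on $\cS_n$ under which every ball of radius $\delta_2n$ has mass at least
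\begin{equation}\label{eq:mass}
\eta=\tfrac12\,2^{-n(\Rb(\delta_1)+3\varepsilon)} .
\end{equation}

\emph{One block.} Let $X$ be a down-set space and $0\le z<1$. Let $\mu_{X,z}$ minimize $\cE_z$ among probability distributions on $X$. For any $u\in X$, the derivative of $\cE_z$ along the segment from $\mu_{X,z}$ to the point mass at $u$ is nonnegative at $\mu_{X,z}$. Together with Corollary \ref{cor:cs}, this gives
\begin{equation}\label{eq:potential}
\sum_v\mu_{X,z}(v)z^{D(u,v)}\ge\cE_z(\mu_{X,z})\ge\frac1{P_X(\theta(z))}\qquad(u\in X).
\end{equation}

\emph{One class.} Choose $J$ so that $\Gamma$ varies by at most $\varepsilon$ on intervals of length $1/J$. Put $z_i=i/J$ for $0\le i<J$, and note that $\theta(z_i)\ge1/(2J)$. Choose $m$ with $\log(2J^2(m+1))\le\varepsilon m/2$. Take $n\ge m$ so large that $P_{\cS_n}(\theta(z_i))\le2^{n(\Gamma(z_i)+\varepsilon)}$ for all $i$. Since $N\le2n/m$,
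\begin{equation}\label{eq:overhead}
\big(2J^2(m+1)\big)^N\le2^{\varepsilon n}.
\end{equation}

On a class $X_1\times\dots\times X_N$, let $\mu$ be the product of the distributions $\frac1J\sum_i\mu_{X_j,z_i}$. Fix $u$ in the class, and put
\[
\phi(z)=\sum_v\mu(v)z^{D(u,v)} .
\]
Given $z\in[0,1]$, choose $i$ with $z_i\le z\le z_i+1/J$. By \eqref{eq:potential} and divisibility,
\begin{equation}\label{eq:phi}
\phi(z)\ge\phi(z_i)\ge\prod_{j=1}^N\frac1{J\,P_{X_j}(\theta(z_i))}\ge(2J^2)^{-N}\,2^{-n(\Gamma(z)+2\varepsilon)} .
\end{equation}
In particular, $\mu(u)=\phi(0)>0$.

\emph{Mass of a ball.} Draw $v$ from the tilted distribution $\mu(v)z^{D(u,v)}/\phi(z)$. Then $D(u,v)$ is a sum of $N$ independent variables with values in $[0,c_m]$, so its variance is at most $Nc_m^2=O(n)$. Its mean is continuous in $z$ and vanishes at $z=0$.

If the mean at $z=1$ is at most $(\delta_1+\delta_2)n/2$, then Chebyshev's inequality gives $\mu(V(u,\delta_2n))\ge1/2$ for large $n$. Otherwise, choose $z\in(0,1)$ at which the mean equals $(\delta_1+\delta_2)n/2$. For large $n$, the event $\delta_1n\le D(u,v)\le\delta_2n$ then has tilted probability at least $1/2$, and so
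\[
\mu(V(u,\delta_2n))\ge\tfrac12\,\phi(z)\,z^{-\delta_1n}.
\]
By \eqref{eq:phi}, in both cases
\[
\mu(V(u,\delta_2n))\ge\tfrac12(2J^2)^{-N}\,2^{-n(\Rb(\delta_1)+2\varepsilon)} .
\]
The required size of $n$ does not depend on $u$ or on the class. Averaging the distributions $\mu$ over the classes and using \eqref{eq:overhead} gives a distribution satisfying \eqref{eq:mass}.

\emph{Packing.} Take $\delta_2<\delta/2$. For large $n$, the balls of radius $\delta_2n$ around the words of a code with minimum distance $\lfloor\delta n\rfloor$ are disjoint. The code therefore has at most $1/\eta$ words. Letting $\delta_1\to\delta/2$ and $\varepsilon\to0$ gives $\alpha(\cS,\delta)\le\Rb(\delta/2)$.

\emph{Covering.} Take $\delta_2=\delta$, and draw $\lceil n^2/\eta\rceil$ centers independently from the distribution. A given word is left uncovered with probability at most $e^{-n^2}$. Since $|\cS_n|=P_{\cS_n}(1)=2^{O(n)}$, some choice of centers covers $\cS_n$ when $n$ is large. Letting $\delta_1\to\delta$ and $\varepsilon\to0$ gives $\kappa(\cS,\delta)\le\Rb(\delta)$. \qed

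\section{Proof of Theorem \ref{thm:MR}}\label{app:MR}

For $\delta\ge2\rb$ the GV-MR bound is zero, and Theorem \ref{thm:lower} applies. For $0<\delta<2\rb$, the bound is given by \cite[Proposition 26, Lemma 28 and Theorem 29]{GDKK} as follows. Choose $\lambda\in(0,1)$ with
\[
\delta=\frac{2\lambda\rho\rb}E,\qquad\text{where }E=\rho\lambda+\rb(1-\lambda^2).
\]
Put $F=1-\lambda\rb$, $\tau=\rho^2/F$ and $\sigma=\rho-\tau=\rho\rb(1-\lambda)/F$. Define $\xi$, $w$ and $y$ by
\begin{gather*}
\xi=1-(1+\lambda)\frac{2\sigma-\delta(1-\lambda)}{2\rb-\delta},\qquad
w=\frac{\xi\,\big(\delta(1-\lambda^2)-2\lambda\sigma\big)}{\lambda(1-\xi)\big(2\sigma-\delta(1-\lambda)\big)},\\
\frac1y=\xi\Big(w^2+\frac{2w\lambda}{1-\lambda}+\frac{\xi(1+\lambda)}{(1-\xi)(1-\lambda)}\Big).
\end{gather*}
Then
\begin{equation}\label{eq:MR}
\RMR(\Delta^+_\rho,\delta)=2\rho\HH\Big(\frac\sigma\rho\Big)+2\rb\,\HH\Big(\frac\sigma\rb\Big)+\log\xi+\rho\log y+\delta\log\frac\lambda{\sqrt\xi}+2\tau\log w .
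\end{equation}

We simplify these expressions. From $E-\lambda F=\rb(1-\lambda)$ and $(1+\lambda)F-E=\rho$, we get
\begin{gather*}
2\sigma-\delta(1-\lambda)=\frac{2\rho\rb^2(1-\lambda)^2}{EF},\qquad
\delta(1-\lambda^2)-2\lambda\sigma=\frac{2\lambda\rho^2\rb(1-\lambda)}{EF}.
\end{gather*}
Also $2\rb-\delta=2\rb^2(1-\lambda^2)/E$. It follows that
\[
1-\xi=\frac{\rho(1-\lambda)}F>0,\qquad
\xi-\lambda=\frac{\rb(1-\lambda)^2}F>0,\qquad
w=\frac\xi{\xi-\lambda}.
\]
Set $z=\lambda/\xi\in(0,1)$, so that $w=1/(1-z)$. The identity
\[
2z(1-\xi)+(1-z)(1+\xi z)=(1+z)(1-\xi z)
\]
turns the formula for $y$ into
\[
\frac1y=\xi w^2\Big(1+\frac{(1-z^2)\xi}{1-\xi}\Big).
\]
Substituting in \eqref{eq:MR} gives
\begin{align*}
\RMR(\Delta^+_\rho,\delta)
={}&2\Big[\rho\HH\Big(\frac\sigma\rho\Big)+\rb\,\HH\Big(\frac\sigma\rb\Big)+\sigma\log(1-z)\Big]\\
&-\Big[\rho\log\Big(1+\frac{(1-z^2)\xi}{1-\xi}\Big)-\rb\log\xi\Big]
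+\delta\log z+\frac\delta2\log\xi .
\end{align*}

The first bracket is at most $G_\rho(1-z)$, by \eqref{eq:G}. To bound the second, describe $u\in\nabla_{n,r}$ by its gaps $g_i=u_i-u_{i-1}-1\ge0$, where $u_0=0$. Their sum is at most $n-r$, and exactly $a(u)$ of them are nonzero. Hence
\[
P_{n,r}(\beta)\le\xi^{-(n-r)}\Big(1+\frac{\beta\xi}{1-\xi}\Big)^r ,
\]
so the second bracket is at least $G_\rho(1-z^2)$. Comparing with \eqref{eq:RW} at $\gamma=1$, we conclude that
\[
\RW(\nabla_\rho,\delta)\ge\RMR(\Delta^+_\rho,\delta)+\frac\delta2\log\frac1\xi .
\]
The last term is positive because $\xi<1$. \qed

\end{document}
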